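# Sharp Bounds on the Consensus Value of a Free-Will Arbitrary Time Protocol on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free-will arbitrary time (FwAT) protocol of Pal et al. brings single-integrator agents to agreement at a prespecified time, but it does not preserve their average. This note asks which value the agents agree on. For every connected undirected graph and every initial state, we prove that this value $F$ satisfies $\max\{\Phi_2,\Phi_1-1/\lambda_2\}\le F\le\Phi_1$. Here $\lambda_2$ is the algebraic connectivity, and $\Phi_\theta$ is the value of an optimal stopping problem on the graph, averaged over an exponentially distributed running cost of mean $\theta$. None of the three constants can be improved over this class of graphs. It follows that the protocol computes an approximate *maximum*, whose worst error over all initial states equals a mean hitting time up to $1/\lambda_2$. The upper bound on this error extends to finitely many switches among connected undirected graphs. On complete graphs with unit weights, we find $F$ exactly.

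## I. Introduction

Coordination tasks in multiagent systems often require agreement by a deadline. Building on [1], Pal et al. [2] proposed the FwAT protocol

$$
\dot x=u,\qquad u=\begin{cases}\dfrac{\eta}{t_f-t}\big(\mathrm e^{-Lx}-\mathbf 1\big),& t_0\le t<t_f,\\ 0,&t\ge t_f,\end{cases}\tag{1}
$$

where $L$ is the graph Laplacian, $\eta>0$, and $t_f$ is chosen freely. Tran, Trinh, Nguyen and Ahn [3] found a gap in its convergence proof. They multiplied the input by $L$ and obtained a distributed *average* consensus law. This leaves open what the original law (1) computes.

The limit of a nonlinear consensus protocol is usually identified through an explicit conserved quantity [4], [5]. The soft-max algorithm of [6], for example, averages exponentials of the initial states. An exponential substitution likewise linearizes the equations in [7], which have one exponential per edge. In (1) the exponential acts on the sum over all neighbors, and we know of no explicit conserved quantity for a general graph.

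The closest earlier work is that of Mangesius, Xue and Hirche [8]. When all weighted degrees equal one, their polynomial protocol becomes (1) after a change of coordinates and time. They prove that its agreement value lies between the smallest and largest initial states, and leave tighter estimates open. To our knowledge, no estimate that captures the dependence on the graph was available.

This note makes four contributions for connected undirected graphs. First, we enclose the consensus value between quantities defined by a linear program. The enclosure has width at most $1/\lambda_2$. It also determines, within a factor of two, the distances of the consensus value from the initial average and from the initial maximum. Second, we show that the worst-case distance from the maximum is a mean hitting time, up to $1/\lambda_2$. Third, we solve the unit-weight complete graph exactly and prove that the constants of the enclosure are optimal. Fourth, we bound the distance from the maximum under finitely many switches, independently of their number.

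Section II collects the tools. Section III estimates the consensus value, and Section IV treats its distance from the maximum. Applications and conclusions follow in Sections V and VI.

## II. Preliminaries

*Notation.* For $p\in\mathbb R^n$, let $\langle p\rangle=\frac1n\sum_i p_i$ and $\max p=\max_i p_i$. Products, inequalities and scalar functions of vectors are taken entrywise. A scalar in a vector expression stands for that multiple of $\mathbf 1$. We write $r_+=\max\{r,0\}$, and $\delta_v$ is the $v$th unit vector.

### A. Graph theory

**Assumption 1.** The graph $\mathcal G$ has $n\ge2$ nodes, is undirected and connected, and has positive edge weights $a_{ij}=a_{ji}$.

The Laplacian is given by $(Lp)_i=\sum_{j\in\mathcal N_i}a_{ij}(p_i-p_j)$, where $\mathcal N_i$ is the set of neighbors of $i$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. If $p$ attains its minimum at $i$, then $(Lp)_i\le0$. We call this the *minimum principle*. The energy $E(p)=\langle p\,Lp\rangle$ satisfies

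$$
\langle p^2\rangle-\langle p\rangle^2\le E(p)/\lambda_2. \tag{2}
$$

For a node $v$, let $h^v$ solve $Lh^v=\mathbf 1-n\delta_v$ with $h^v_v=0$. The minimum principle gives $h^v\ge0$. Put $H_v=\langle h^v\rangle$. Since $L$ is symmetric,

$$
\langle h^v Lp\rangle=\langle p\rangle-p_v,\qquad E(h^v)=H_v. \tag{3}
$$

Let $X_t$ be the continuous-time random walk with jump rates $a_{ij}$, started at a uniformly random node. Then $H_v$ is its mean hitting time of $v$ [9]. In terms of the pseudoinverse, $h^v=H_v-nL^\dagger\delta_v$, so $H_v=nL^\dagger_{vv}$. Consequently,

$$
H:=\max_v H_v\ \ge\ \sum_{j\ge2}\frac1{\lambda_j}\ \ge\ \frac1{\lambda_2}. \tag{4}
$$

### B. An obstacle problem

For $x\in\mathbb R^n$ and $\kappa\ge0$, consider the linear program

$$
V_\kappa(x)=\min\{\langle w\rangle:\ w\ge x,\ Lw\ge-\kappa\}. \tag{5}
$$

This is the standard characterization of the optimal stopping value $\sup_\tau\mathbb E[x_{X_\tau}-\kappa\tau]$ [10]. The walker pays $\kappa$ per unit time and collects the state of the node where it stops. Our proofs use only (5).

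**Lemma 1.** *Under Assumption 1, the feasible set of (5) has a least element $w_\kappa=w_\kappa(x)$. With $m_\kappa=Lw_\kappa+\kappa$, the following hold.*

*(i) The map $(\kappa,x)\mapsto w_\kappa(x)$ is continuous and piecewise linear, with finitely many pieces. It is convex and nonincreasing in $\kappa$, and $x\le w_\kappa\le w_0=\max x$.*

*(ii) We have $m_\kappa(w_\kappa-x)=0$, $\langle m_\kappa\rangle=\kappa$, and*

$$
0\le m_\kappa\le(\kappa+Lx)_+. \tag{6}
$$

*(iii) The function $U_\kappa(x)=\int_0^\kappa V_r(x)\,dr$ equals $\min_{p\ge x}\{\kappa\langle p\rangle+\frac12E(p)\}$. It is continuously differentiable in $x$, with derivative $p\mapsto\langle m_\kappa p\rangle$.*

These are standard facts about obstacle problems. In particular, (6) is a graph version of the Lewy–Stampacchia inequality [11], [12]. A proof is given in Appendix A.

**Lemma 2.** *Under Assumption 1, let $k\ge0$ be a vector with $E(k)=\langle k\rangle$. If $z\in\mathbb R^n$ and $\beta\in\mathbb R$ satisfy $\langle kz\rangle\ge\beta\langle k\rangle+1/\lambda_2$, then $\langle \mathrm e^z\rangle\ge \mathrm e^\beta$.*

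*Proof.* The hypothesis excludes $k=0$. Put $q=k/\langle k\rangle$. Using $0\ln0=0$, the bound $\ln r\le r-1$, and (2), we get

$$
\langle q\ln q\rangle\le\langle q^2\rangle-1\le\frac{E(q)}{\lambda_2}=\frac1{\lambda_2\langle k\rangle}.
$$

Jensen's inequality with the weights $q_i/n$ gives

$$
\langle \mathrm e^z\rangle\ge\sum_{i:\,q_i>0}\frac{q_i}{n}\,\mathrm e^{z_i-\ln q_i}\ge\exp\big(\langle qz\rangle-\langle q\ln q\rangle\big)\ge \mathrm e^\beta.\qquad\blacksquare
$$

## III. Consensus Value on a Fixed Graph

In this section, we check that (1) has a consensus value. We then bound it by three functions that are monotone along trajectories.

### A. Existence of the consensus value

Let $s=\eta\ln\frac{t_f-t_0}{t_f-t}\in[0,\infty)$, and let a prime denote $d/ds$. Then (1) becomes

$$
x'=\mathrm e^{z}-1,\qquad z:=-Lx,\qquad \langle z\rangle=0. \tag{7}
$$

Along its solutions,

$$
\langle x\rangle'=\langle \mathrm e^z-1-z\rangle,\qquad E(x)'=-2\langle z(\mathrm e^z-1)\rangle. \tag{8}
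$$

Convergence of systems such as (7) is known in greater generality, see for instance [13]. We include a short proof that avoids the step criticized in [3].

**Lemma 3.** *Under Assumption 1, the solution of (1) with $x(t_0)=x_0$ tends to $F(x_0)\mathbf 1$ as $t\to t_f$, where $F$ does not depend on $\eta$, $t_0$ or $t_f$. All states remain between the smallest and largest entries of $x_0$. If $\eta>1/\lambda_2$, then $u(t)\to0$ as $t\to t_f$.*

*Proof.* By the minimum principle applied to $\pm x$, the smallest state is nondecreasing and the largest is nonincreasing. Thus the solution of (7) is global and $z$ is bounded. Hence $z(\mathrm e^z-1)\ge\gamma z^2$ along it for some $\gamma>0$.

Since $\lambda_2E(x)\le\langle z^2\rangle\le\lambda_nE(x)$, equation (8) shows that $z$ and $x'$ are $O(\mathrm e^{-\gamma\lambda_2s})$. Therefore $x$ converges to a point of $\ker L$, which is determined by (7) alone.

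As $z\to0$, any $\gamma<1$ is admissible for large $s$. This gives $u=O\big((t_f-t)^{\gamma\eta\lambda_2-1}\big)$ and proves the last claim. ∎

### B. Proposed estimates

For $\theta>0$, we average (5) over an exponentially distributed cost of mean $\theta$:

$$
\Phi_\theta(x)=\frac1\theta\int_0^\infty \mathrm e^{-\kappa/\theta}V_\kappa(x)\,d\kappa=\int_0^\infty \mathrm e^{-r}V_{\theta r}(x)\,dr. \tag{9}
$$

By Lemma 1, $\Phi_\theta$ is nonincreasing in $\theta$, and $\langle x\rangle\le\Phi_\theta(x)\le\max x$. In particular, $\Phi_\theta(x(s))\to F(x_0)$ along (7).

Integration by parts gives $\Phi_\theta=\theta^{-2}\int_0^\infty \mathrm e^{-\kappa/\theta}U_\kappa\,d\kappa$. Since $0\le m_\kappa\le n\kappa$, we may differentiate under the integral. Using $\langle m_\kappa\rangle=\kappa$, we obtain

$$
\Phi_\theta(x)'=\frac1{\theta^2}\int_0^\infty \mathrm e^{-\kappa/\theta}\langle m_\kappa(x)\,\mathrm e^z\rangle\,d\kappa-1. \tag{10}
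$$

### C. Lyapunov analysis

The following is our main result.

**Theorem 1.** *Under Assumption 1, for every $x_0\in\mathbb R^n$, the consensus value of (1) satisfies*

$$
\max\Big\{\Phi_2(x_0),\ \Phi_1(x_0)-\frac1{\lambda_2}\Big\}\ \le\ F(x_0)\ \le\ \Phi_1(x_0). \tag{11}
$$

*Proof.* **Step 1: $F\le\Phi_1$.** For every real $r$,

$$
\int_0^\infty \mathrm e^{-\kappa}(\kappa-r)_+\,d\kappa\le\int_r^\infty \mathrm e^{-\kappa}(\kappa-r)\,d\kappa=\mathrm e^{-r}.
$$

By (6), $m_\kappa\le(\kappa-z)_+$. Hence (10) gives $\Phi_1(x)'\le\langle \mathrm e^{-z}\mathrm e^z\rangle-1=0$. Letting $s\to\infty$ proves the bound.

**Step 2: $F\ge\Phi_2$.** Inequality (6) also gives

$$
m_\kappa(\mathrm e^\kappa-\mathrm e^z)\le(\kappa-z)_+(\mathrm e^\kappa-\mathrm e^z).
$$

Indeed, both sides vanish where $z_i\ge\kappa$, and the common factor is positive elsewhere. We average this inequality and use $\langle m_\kappa\rangle=\kappa=\langle\kappa-z\rangle$ to get

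$$
\langle m_\kappa \mathrm e^z\rangle\ge\big\langle(\kappa-z)\mathrm e^\kappa-(\kappa-z)_+(\mathrm e^\kappa-\mathrm e^z)\big\rangle=\big\langle(\kappa-z)\,\mathrm e^{\min\{z,\kappa\}}\big\rangle .
$$

By (10), it follows that $\Phi_2(x)'\ge\langle g(z)\rangle-1$, where

$$
g(r)=\frac14\int_0^\infty \mathrm e^{-\kappa/2}(\kappa-r)\,\mathrm e^{\min\{r,\kappa\}}\,d\kappa .
$$

If $r\ge0$, the interval $[0,r]$ contributes $1+r/2-\mathrm e^{r/2}$ and the interval $[r,\infty)$ contributes $\mathrm e^{r/2}$. Thus $g(r)=1+r/2$.

If $r\le0$, then $g(r)=(1-r/2)\mathrm e^r$. This function is convex on $(-\infty,0]$, and its tangent at $0$ is $1+r/2$.

Hence $g(r)\ge1+r/2$ for all $r$, and $\Phi_2(x)'\ge\langle z\rangle/2=0$. Letting $s\to\infty$ proves the bound.

**Step 3: $F\ge\Phi_1-1/\lambda_2$.** In this step $w_\kappa$, $m_\kappa$ and $V_\kappa$ are evaluated at the fixed vector $x_0$. For $\kappa>0$, let $k_\kappa\ge0$ be minus the left derivative of $w_\kappa$ in $\kappa$. Then $\omega_\kappa=1-Lk_\kappa$ is the left derivative of $m_\kappa$, and $\langle\omega_\kappa\rangle=1$.

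Fix a node $i$ and an interval $(\kappa_1,\kappa_2]$ on which $w_\kappa$ is affine. The affine functions $(m_\kappa)_i$ and $(w_\kappa-x_0)_i$ have zero product, so one of them vanishes on the whole interval.

- If the first vanishes, then $(\omega_\kappa)_i=0$.
- If the second vanishes, then $(k_\kappa)_i=0$, and the minimum principle gives $(\omega_\kappa)_i\ge1$.

It follows that

$$
\omega_\kappa\ge0,\qquad \omega_\kappa k_\kappa=m_\kappa k_\kappa=\omega_\kappa(w_\kappa-x_0)=0.
$$

Averaging these products gives

$$
\begin{aligned}
E(k_\kappa)&=\langle k_\kappa\rangle,\\
\langle\omega_\kappa x_0\rangle&=\langle\omega_\kappa w_\kappa\rangle=V_\kappa-\langle k_\kappa Lw_\kappa\rangle=V_\kappa+\kappa\langle k_\kappa\rangle .
\end{aligned}\tag{12}
$$

Fix $R>0$. For $0\le\beta\le R$, define

$$
\phi_\beta=\mathrm e^{-\beta}\mathbf 1+\int_0^\beta \mathrm e^{-\kappa}\omega_\kappa\,d\kappa,\qquad
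\alpha_\beta=\int_0^\beta \mathrm e^{-\kappa}\Big(\kappa\langle k_\kappa\rangle+\frac1{\lambda_2}\Big)d\kappa .
$$

Then $\phi_\beta\ge \mathrm e^{-\beta}$, $\langle\phi_\beta\rangle=1$, and $\alpha_\beta\ge\alpha_0=0$. Consider the continuous function

$$
\Lambda(x)=\max_{0\le\beta\le R}\big\{\langle\phi_\beta x\rangle-\alpha_\beta\big\},
$$

which satisfies $\Lambda(c\mathbf 1)=c$ for every scalar $c$.

Let $\beta$ be a maximizer at $x=x(s)$. We claim that $\langle \mathrm e^z\rangle\ge \mathrm e^\beta$. For $\beta=0$, this follows from $\langle z\rangle=0$. For $\beta>0$, the left derivative of the maximized expression is nonnegative. Since $\langle(\omega_\beta-1)x\rangle=\langle k_\beta z\rangle$, this means that

$$
\mathrm e^{-\beta}\Big(\langle k_\beta z\rangle-\beta\langle k_\beta\rangle-\frac1{\lambda_2}\Big)\ge0.
$$

The claim now follows from (12) and Lemma 2.

Holding $\beta$ fixed, we see that the lower right Dini derivative of $\Lambda(x(s))$ is at least

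$$
\langle\phi_\beta(\mathrm e^z-1)\rangle\ge \mathrm e^{-\beta}\langle \mathrm e^z\rangle-1\ge0.
$$

Therefore $\Lambda(x(s))$ is nondecreasing. Its limit is $F(x_0)$, so (12) yields

$$
F(x_0)\ge\langle\phi_Rx_0\rangle-\alpha_R=\mathrm e^{-R}\langle x_0\rangle+\int_0^R \mathrm e^{-\kappa}\Big(V_\kappa-\frac1{\lambda_2}\Big)d\kappa .
$$

Letting $R\to\infty$ completes the proof. ∎

The estimate remains informative when $1/\lambda_2$ exceeds the spread of the states.

**Corollary 1.** *Under Assumption 1, for every $x\in\mathbb R^n$,*

$$
\begin{gathered}
\tfrac12\big(\Phi_1(x)-\langle x\rangle\big)\le F(x)-\langle x\rangle\le\Phi_1(x)-\langle x\rangle,\\
\max x-\Phi_1(x)\le\max x-F(x)\le2\big(\max x-\Phi_1(x)\big).
\end{gathered}
$$

*Proof.* Since $V_\kappa\ge\langle x\rangle$ and $\mathrm e^{-\kappa/2}\ge \mathrm e^{-\kappa}$, the first form of (9) gives $\Phi_2-\langle x\rangle\ge\frac12(\Phi_1-\langle x\rangle)$.

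The function $\kappa\mapsto\max x-V_\kappa$ is concave and vanishes at $0$. The second form of (9) therefore gives $\max x-\Phi_2\le2(\max x-\Phi_1)$. Now apply (11). ∎

*Remark 1.* Suppose that every weighted degree equals one. Then $\xi=\mathrm e^x$ turns (7) into the polynomial protocol $\xi_i'=-\xi_i+\prod_{j\in\mathcal N_i}\xi_j^{a_{ij}}$ of [8, Eq. (14)]. For symmetric weights, Theorem 1 thus estimates its agreement value $\mathrm e^F$.

Simulations in [8] suggested a lower bound for this value: the arithmetic–geometric mean of the arithmetic and geometric means of $\xi(0)$. This bound cannot hold on every graph. Take a ring with weights $1/2$ and even $n\ge10$. Let $x=1$ on $n/2$ consecutive nodes and $x=0$ elsewhere. Theorem 1 and Lemma 1(iii) give

$$
F(x)\le\Phi_1(x)\le\langle x\rangle+\tfrac12E(x)=\tfrac12+\tfrac1{2n}\le0.55.
$$

The logarithm of the suggested bound is at least $\frac12+\frac12\ln\cosh\frac12>0.56$.

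## IV. Distance From the Maximum

This section shows that (1) is an approximate max consensus law, with an error bound independent of the initial state.

### A. Worst-case error

Define

$$
\Gamma_v=\sup_{x\in\mathbb R^n}\big(x_v-F(x)\big),\qquad \Gamma=\max_v\Gamma_v=\sup_{x\in\mathbb R^n}\big(\max x-F(x)\big).
$$

**Theorem 2.** *Under Assumption 1, every node $v$ satisfies*

$$
H_v\le\Gamma_v\le\min\{2H_v,\ H_v+1/\lambda_2\}.
$$

*In particular, $H\le\Gamma\le H+1/\lambda_2$.*

*Proof.* If $w$ is feasible in (5), then (3) gives $\langle w\rangle=w_v+\langle h^vLw\rangle\ge x_v-\kappa H_v$. Hence

$$
V_\kappa(x)\ge x_v-\kappa H_v,\qquad \Phi_\theta(x)\ge x_v-\theta H_v. \tag{13}
$$

Together with Theorem 1, this proves both upper bounds.

Now take $x=-\beta h^v$ with $\beta>0$. The vector $-\min\{\kappa,\beta\}h^v$ is feasible because $h^v\ge0$ and $Lh^v\le1$. It is optimal by (13) and the bound $V_\kappa(x)\ge\langle x\rangle$. Integration gives

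$$
\Phi_\theta(-\beta h^v)=-\theta H_v\big(1-\mathrm e^{-\beta/\theta}\big). \tag{14}
$$

Since $x_v=0$ and $F\le\Phi_1$, letting $\beta\to\infty$ yields $\Gamma_v\ge H_v$. ∎

*Example 1.* On a vertex-transitive graph, $H$ equals Kemeny's constant $\sum_{j\ge2}1/\lambda_j$. For the unit-weight ring of four agents, this gives $5/4\le\Gamma\le7/4$. For the unit-weight $d$-dimensional hypercube, $H=\sum_{j=1}^d\binom dj/(2j)\sim2^d/d$, and $0\le\Gamma-H\le1/2$.

*Remark 2.* Symmetry of the weights is needed. On the unit-weight directed ring, $\mathrm e^{x}$ follows linear average consensus. Thus $F(x)=\ln\langle \mathrm e^x\rangle$ and $\Gamma=\ln n$, whereas the mean hitting time is $(n-1)/2$.

### B. Complete graphs and optimality of the constants

Let $D=(D_1,\dots,D_n)$ have the Dirichlet distribution with all parameters equal to $1/n$. We use the classical identity [14]

$$
\mathbb E\Big[\Big(\sum_iD_ip_i\Big)^{-1}\Big]=\prod_ip_i^{-1/n}\qquad(p_1,\dots,p_n>0). \tag{15}
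$$

To verify it, take independent gamma variables $G_i$ of shape $1/n$ and scale one. Their sum $T$ is a standard exponential variable, independent of $D=G/T$. Both sides of (15) then equal $\mathbb E\exp\big(-\sum_i(p_i-1)G_i\big)$.

**Theorem 3.** *On the complete graph with $n\ge2$ nodes and unit weights,*

$$
F(x)=\frac1n\,\mathbb E\ln\sum_{i=1}^nD_i\,\mathrm e^{nx_i},\qquad \Gamma=1-\frac{\psi(1+1/n)-\psi(1)}{n},
$$

*where $\psi$ is the digamma function.*

*Proof.* Here $z_i=n(\langle x\rangle-x_i)$. The variables $q_i=\mathrm e^{n(x_i+s)}$ satisfy $q_i'=n\prod_jq_j^{1/n}$, whose right side does not depend on $i$. Therefore $q_i(s)=q_i(0)+\rho(s)$, where $\rho(s)\to\infty$.

Put $S=\sum_iD_iq_i(0)$. Separation of variables and (15) give

$$
ns=\int_0^{\rho}\prod_j\big(q_j(0)+r\big)^{-1/n}dr=\mathbb E\ln(S+\rho)-\mathbb E\ln S .
$$

Since $S$ is bounded, $nx_i(s)=\ln(q_i(0)+\rho)-ns$ tends to $\mathbb E\ln S$. This proves the formula for $F$.

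Letting $x_j-x_v\to-\infty$ for all $j\ne v$, monotone convergence gives

$$
\Gamma_v=-\tfrac1n\mathbb E\ln D_v=\tfrac1n\big(\psi(1)-\psi(1/n)\big).
$$

It remains to use $\psi(1/n)=\psi(1+1/n)-n$. ∎

**Theorem 4.** *The constants in (11) are optimal among graphs satisfying Assumption 1, in the following sense.*

*(i) If $F\ge\Phi_\theta$ on $\mathbb R^n$ for even one such graph, then $\theta\ge2$.*

*(ii) If $F\le\Phi_\theta$ on $\mathbb R^n$ for all such graphs, then $\theta\le1$.*

*(iii) If $F\ge\Phi_1-c/\lambda_2$ on $\mathbb R^n$ for all such graphs, then $c\ge1$.*

*Proof.* For (i), start from $x_0=-\beta h^v$ and let $\beta\downarrow0$. By Lemma 3, $z=O(\beta)$ uniformly in $s$. Equation (8) then gives $\langle x\rangle'=-\big(\frac14+O(\beta)\big)E(x)'$. Integrating and using (3), we find

$$
F(x_0)=-\beta H_v+\frac{\beta^2H_v}{4}+O(\beta^3).
$$

By (14), $\Phi_\theta(x_0)=-\beta H_v+\beta^2H_v/(2\theta)+O(\beta^3)$. Thus $\theta\ge2$.

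For (ii) and (iii), consider unit-weight complete graphs. They have $H=1-1/n$ and $\lambda_2=n$, and Theorem 3 gives $\Gamma=1-O(n^{-2})$. By (14), the hypothesis of (ii) implies $\Gamma\ge\theta(1-1/n)$. By (13), the hypothesis of (iii) implies $\Gamma\le1-(1-c)/n$. Both claims follow as $n\to\infty$. ∎

### C. Error under switching graph topologies

Let the Laplacian in (1) now be that of a graph $\mathcal G_{\sigma(t)}$.

**Assumption 2.** The signal $\sigma$ is piecewise constant with finitely many switches in $[t_0,t_f)$. Every graph $\mathcal G_\sigma$ satisfies Assumption 1 on the same node set.

This covers the dwell-time model of [3]. Put $\bar H_v=\max_\sigma H_v(\mathcal G_\sigma)$ and $\bar\lambda_2=\min_\sigma\lambda_2(\mathcal G_\sigma)$.

**Theorem 5.** *Under Assumption 2, the law (1) reaches a consensus value $x^*$ at $t_f$. For every node $v$,*

$$
x_v(t_0)-\bar H_v-1/\bar\lambda_2\le x^*\le\max x(t_0).
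$$

*Consequently, $\max x(t_0)-x^*\le2\max_\sigma H(\mathcal G_\sigma)\le2\max_\sigma\Gamma(\mathcal G_\sigma)$.*

*Proof.* Convergence and the upper bound follow by applying Lemma 3 between switches and after the last switch.

Let $d=x_v-\langle x\rangle$. By (3), $d=\langle h^vz\rangle$ for whichever graph is active. Define

$$
\chi(r)=\exp\big(-(r-1/\bar\lambda_2)_+/\bar H_v\big)\in(0,1].
$$

We have $\chi(d)\langle \mathrm e^z\rangle\ge1$. For $d\le1/\bar\lambda_2$, this follows from $\langle z\rangle=0$. Otherwise it follows from Lemma 2 with $k=h^v$ and $\beta=(d-1/\bar\lambda_2)/\bar H_v$.

The function $\Psi=x_v-\int_0^d\chi(r)\,dr$ is continuous across switches and tends to $x^*$. Between switches, $d'=\mathrm e^{z_v}-\langle \mathrm e^z\rangle$, so

$$
\Psi'=(1-\chi(d))\,\mathrm e^{z_v}+\chi(d)\langle \mathrm e^z\rangle-1\ge0 .
$$

Hence $x^*\ge x_v(t_0)-\int_0^\infty\chi(r)\,dr=x_v(t_0)-\bar H_v-1/\bar\lambda_2$. The last assertion follows from (4) and Theorem 2. ∎

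*Example 2.* The three graphs of [3, Example 1] are unit-weight paths on four nodes, with $H=7/2$ and $\lambda_2=2-\sqrt2$. From the initial state $(100,0,0,0)$, the law of [3] reaches the value $25$. Under any finite switching sequence among these graphs, (1) reaches a value above $94.79$.

## V. Application to FwAT Max Consensus and Rendezvous

### A. Max consensus with a prescribed tolerance

Replace $L$ by $bL$ in (1), where $b>0$ is a design gain. This divides both $H$ and $1/\lambda_2$ by $b$. Suppose that the agents on a fixed graph satisfying Assumption 1 must agree at $t_f$ within $\varepsilon$ of the initial maximum, for every initial state. By Theorem 2,

$$
b\ge\frac{H}{\varepsilon}\ \text{ is necessary},\qquad b\ge\frac{H+1/\lambda_2}{\varepsilon}\ \text{ is sufficient}.
$$

Agent $i$ needs only the aggregated measurement $(Lx)_i$. The initial input can, however, be exponentially large in $b$ and in the initial disagreement.

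### B. Rendezvous in the plane

Let single-integrator robots apply (1) to each Cartesian coordinate. They then meet within distance $\sqrt2\,\Gamma$ of the upper right corner of their initial bounding box. The meeting point can lie outside the convex hull of the initial positions.

For example, place four robots at $(\pm\ell,0)$ and $(0,\pm\ell)$, connected by a unit-weight ring. By Example 1, both coordinates of the meeting point are at least $\ell-7/4$. This point is outside the initial convex hull whenever $\ell>7/2$.

## VI. Conclusion

On connected undirected graphs, the FwAT protocol of [2] computes a soft maximum of the initial states. Its consensus value lies between two averaged optimal stopping values, with optimal constants. Its worst-case error is a mean hitting time up to $1/\lambda_2$. The factor $L$ introduced in [3] therefore turns an approximate maximum into an exact average. An exact formula for general undirected graphs, and comparable bounds for directed graphs, are not obtained here.

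## Appendix A: Proof of Lemma 1

The constant vector $\max x$ is feasible in (5). Let $w$ and $\tilde w$ be feasible, and put $p=\min\{w,\tilde w\}$. If $p_i=w_i$, the minimum principle applied to $w-p$ gives $(Lp)_i\ge(Lw)_i\ge-\kappa$. The case $p_i=\tilde w_i$ is symmetric, so $p$ is feasible. The feasible set is closed and bounded below, so $\langle w\rangle$ has a minimizer on it. This minimizer must be the least element.

*(i)* Each entry of $w_\kappa(x)$ is the value of a feasible, bounded linear program whose right-hand side is linear in $(\kappa,x)$. By linear programming duality, it is the maximum of finitely many linear functions of $(\kappa,x)$. It is nonincreasing in $\kappa$ because the feasible set grows with $\kappa$. For $\kappa=0$, the conditions $Lw\ge0$ and $\langle Lw\rangle=0$ force $w$ to be constant.

*(ii)* Feasibility gives $m_\kappa\ge0$, and $\langle Lw_\kappa\rangle=0$ gives $\langle m_\kappa\rangle=\kappa$.

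Suppose that $(m_\kappa)_i>0$. If $(w_\kappa)_i>x_i$, slightly lowering this entry preserves feasibility, because no other entry of $Lw_\kappa$ decreases. This contradicts minimality, so $(w_\kappa)_i=x_i$. The minimum principle applied to $w_\kappa-x$ then gives $(m_\kappa)_i\le\kappa+(Lx)_i$.

*(iii)* Let $J_\kappa(p)=\kappa\langle p\rangle+\frac12E(p)$ and $\hat U_\kappa(x)=J_\kappa(w_\kappa(x))$. For any $\tilde x$ and any $p\ge\tilde x$, convexity of $J_\kappa$ and (ii) give

$$
\begin{aligned}
J_\kappa(p)&\ge\hat U_\kappa(x)+\big\langle m_\kappa(x)\,(p-w_\kappa(x))\big\rangle\\
&\ge\hat U_\kappa(x)+\big\langle m_\kappa(x)\,(\tilde x-x)\big\rangle .
\end{aligned}\tag{16}
$$

Take $p=w_\kappa(\tilde x)$, and then exchange the roles of $x$ and $\tilde x$. This yields

$$
\langle m_\kappa(x)(\tilde x-x)\rangle\le\hat U_\kappa(\tilde x)-\hat U_\kappa(x)\le\langle m_\kappa(\tilde x)(\tilde x-x)\rangle .
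$$

Since $m_\kappa$ is continuous, $\hat U_\kappa$ is continuously differentiable with the stated derivative.

With $\tilde x=x$, inequality (16) shows that $w_\kappa(x)$ minimizes $J_\kappa$ over $p\ge x$. Comparing the minimizers for two costs $r$ and $\kappa$, we obtain

$$
(r-\kappa)V_r\le\hat U_r-\hat U_\kappa\le(r-\kappa)V_\kappa .
$$

Thus $\partial_\kappa\hat U_\kappa=V_\kappa$. Since $\hat U_0=0$, we conclude that $\hat U_\kappa=U_\kappa$. ∎
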